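# A BERRY–ESSEEN THEOREM FOR THE HELLINGER ERROR OF KERNEL ESTIMATES, WITHOUT SMOOTHNESS OR TAIL CONDITIONS ON THE DENSITY

Claude

*Autonomous unpublished manuscript*

> Let $S$ be $n$ times the squared Hellinger distance between a density on $R^d$ and its kernel estimate, and let $\sigma^2$ be the variance of $S$. The bandwidth $h$ is nonrandom, and the kernel is a bounded, rapidly decreasing density that is bounded below near the origin. The standardized distribution function of $S$ is shown to lie within $C/\sigma$ of the normal. One constant serves for all densities, sample sizes and bandwidths, provided the Hellinger risk stays away from its largest possible value. In particular, $S$ is asymptotically normal for every density when $h\to0$ and $nh^d\to\infty$. Beran's centering of $S$ by the sample range fails for every density of unbounded support on the line when $h$ decreases polynomially. A different centering makes the minimized Hellinger distance asymptotically normal in regular parametric families, if the estimate is undersmoothed.

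*Key words and phrases.* Hellinger distance, kernel density estimates, goodness-of-fit, Berry–Esseen bound, Stein's method.

**1. Introduction.** A parametric family $\{f_\theta\}$ is fitted to independent observations $X_1,\dots,X_n$ with density $g$ by minimizing the Hellinger distance to the kernel estimate

$$\hat g(x)=(nh^d)^{-1}\sum_{i=1}^n w\big((x-X_i)/h\big).$$

Some distance remains after fitting, and we wish to know whether chance can account for it. The first thing needed is the distribution of

$$S=n\|\hat g^{1/2}-g^{1/2}\|^2,$$

where $\|\cdot\|$ is the $L_2$-norm.

Beran (1977, Theorem 8) proposed a normal approximation to $S$ on the line, with mean and variance proportional to the sample range. His argument concerns smooth densities bounded away from zero on a compact interval. His numerical example applies the approximation to the normal family, and he left its accuracy open.

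The gap between the theorem and the example matters. Where $nh^dg$ is small, $\hat g$ consists of isolated bumps, and $S$ cannot be expanded into a quadratic form. For heavy-tailed densities, such regions can determine the order of the variance. Does the normality of $S$ depend on the shape of $g$ at all? And is the range the right measure of its degrees of freedom?

Both answers are negative. Throughout, $h$ is nonrandom and $w$ is a probability density on $R^d$ such that, for some positive $w_0,w_1,\delta$ and some $b>2d$,

$$w\ge w_0\ \text{ on }[-\delta,\delta]^d,\qquad w(x)\le w_1(1+|x|)^{-b}\ \text{ for all }x. \tag{1.1}$$

The uniform, Epanechnikov and Gaussian kernels qualify. Write $g_h=E\hat g$, $\sigma^2=\operatorname{Var}S$, and

$$\nu=h^{-d}\int\min(1,nh^dg(x))\,dx,\qquad \Gamma=n\|g_h^{1/2}-g^{1/2}\|^2. \tag{1.2}$$

Thus $\nu$ is the volume of $\{nh^dg\ge1\}$ in bandwidth units, plus the expected number of observations outside that set. The risk $ES/n$ never exceeds 2. Theorem 1 shows that whenever it is at most $2-2\varepsilon$,

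$$\sup_z|P(S-ES\le\sigma z)-\Phi(z)|\le C/\sigma,\qquad \nu/C-1\le\sigma^2\le C(\nu+\Gamma),$$

with $C$ depending only on $w$ and $\varepsilon$. The density may be unbounded, discontinuous or heavy-tailed, and it may change with $n$. This uniformity is also what allows parameters to be estimated.

Central limit theorems for quadratic errors of kernel estimates go back to Bickel and Rosenblatt (1973) and Hall (1984). Lopuhaä and Musta (2019) treat the Hellinger error of kernel-type estimates of a smooth positive function on a compact interval, by reduction to a quadratic error. Sreekumar, Goldfeld and Kato (2024) allow unbounded support, with fixed Gaussian smoothing and an integrability condition.

The closest precedent in generality concerns a different loss. Giné, Mason and Zaitsev (2003) proved that the $L_1$ error is asymptotically normal for every density on the line when $h\to0$ and $n^{1/2}h\to\infty$. That is a limit theorem for a fixed density. Error bounds depending only on the variance are known for occupancy counts (Englund (1981), Hwang and Janson (2008)). I know of no earlier result of either kind for the Hellinger error.

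The normal approximation argument below combines the resampling method of Chatterjee (2008) and Lachièze-Rey and Peccati (2017) with a monotonicity device used by Shao and Zhang (2019). The resulting terms are estimated through second differences, as in Last, Peccati and Schulte (2016). The estimates are uniform in $g$ because the square root is a mixture of the functions $1-e^{-uz}$. This gives the differences a fixed sign and an explicit form, in dense and sparse regions alike.

Section 2 bounds the effect of adding observations, and Section 3 proves the normal approximation. Section 4 examines centering by the range and shows that Beran's Theorem 8 needs correction. Section 5 calibrates the minimized distance. Section 6 gives examples.

**2. Effects of one or two observations.** Dividing the observations by $h$ changes none of $S,\nu,\Gamma$. In Lemmas 1–5 we therefore take $h=1$, and we suppose $n\ge6$. In this section and the next, $C$ and $c$ are positive constants depending only on $w$, and on $\varepsilon$ where it appears. Moment norms of random variables are written $\|\cdot\|_q$. Put

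$$\varphi=ng,\qquad \mu(dy)=\varphi(y)\,dy,\qquad Z=n\hat g,\qquad\lambda=EZ,\qquad \rho=\big(\varphi/(1+\lambda)\big)^{1/2}.$$

Partition $R^d$ into cubes $Q$ of side $\delta$, and let $k=\sum_Q\min(1,\mu(Q))\ge1$. Since $\lambda\ge w_0\mu(Q)$ on $Q$,

$$\int_Q\rho^2\le C\min(1,\mu(Q)),\qquad \nu\le Ck,\qquad k\le C\int\min(1,\lambda)\le C(\nu+\Gamma). \tag{2.1}$$

The last inequality uses $\min(1,\lambda^{1/2})\le\min(1,\varphi^{1/2})+|\lambda^{1/2}-\varphi^{1/2}|$. Also $\operatorname{Var}Z\le w_1\lambda$, so that

$$E(Z^{1/2}-\lambda^{1/2})^2\le\min(w_1,2\lambda),\qquad nE\|\hat g^{1/2}-g_h^{1/2}\|^2+ES\le C(\nu+\Gamma). \tag{2.2}$$

For a finite collection $\mathcal X$ of points, define

$$Z_{\mathcal X}(x)=\sum_{y\in\mathcal X}w(x-y),\qquad F(\mathcal X)=2\int(\varphi Z_{\mathcal X})^{1/2}.$$

Then $S=2n-F(X_1,\dots,X_n)$. The first and second differences of $F$ are

$$D_1(y;\mathcal X)=F(\mathcal X+y)-F(\mathcal X),\qquad D_2(y,y';\mathcal X)=D_1(y;\mathcal X)-D_1(y;\mathcal X+y').$$

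For $x\in R^d$ and $u>0$, let

$$a(y)=1-e^{-uw(x-y)},\qquad\Lambda=\int a\,d\mu,\qquad d\Pi=\pi^{-1/2}\varphi^{1/2}(x)\,u^{-3/2}\,dx\,du,$$

the dependence of $a$ and $\Lambda$ on $(x,u)$ being suppressed. The identity $2(\pi z)^{1/2}=\int_0^\infty(1-e^{-uz})u^{-3/2}du$ gives

$$D_1=\int a(y)e^{-uZ_{\mathcal X}(x)}\,d\Pi,\qquad D_2=\int a(y)a(y')e^{-uZ_{\mathcal X}(x)}\,d\Pi. \tag{2.3}$$

Both differences are nonnegative, and both decrease when points are added to $\mathcal X$.

Fix $\tau\in(d/b,1/2)$, and put $V(x)=(1+|x|)^{-b\tau}$, which is integrable. Let $\bar u=\min(u,1)$, and define

$$\beta(y,y')=\int a(y)a(y')e^{-\Lambda/16}\,d\Pi,\qquad r(y)=\int a(y)\,[\bar u(1+\Lambda)]^{1/2}e^{-\Lambda/16}\,d\Pi .$$

Write $\mathcal X_m$ for a sample of size $m$ from $g$.

**LEMMA 1.** *For $n/2\le m\le n$ and all $y,y'$,*

$$\|D_2(y,y';\mathcal X_m)\|_4\le\beta(y,y'),\qquad \|D_1(y;\mathcal X_m)-ED_1(y;\mathcal X_m)\|_4\le Cr(y), \tag{2.4}$$

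$$\|D_1(y;\mathcal X_m)\|_4+r(y)+\beta(y,y')+\int\beta(y,\cdot)\,d\mu\le C\int V(x-y)\rho(x)\,dx\le C. \tag{2.5}$$

*Moreover,*

$$\iint\beta^2\,d\mu\,d\mu+\int r^2\,d\mu\le Ck. \tag{2.6}$$

PROOF. Let $\omega=\min(u,u^\tau)$. Use $a\le\min(1,uw)$ and (1.1), treating $u\le1$ and $u\ge1$ separately, to get

$$a(y)\le C\bar u,\qquad a(y)\le C\omega V(x-y),\qquad \bar u\,a(y)\le C\omega^2V^2(x-y). \tag{2.7}$$

Since $w$ is bounded, $a(y)\ge c\bar u\,w(x-y)$, and so $\Lambda\ge c\bar u\lambda$. Therefore

$$\int_0^\infty u^{-3/2}\omega\,(1+\Lambda)e^{-\Lambda/16}\,du\le C\int_0^1u^{-1/2}e^{-cu\lambda}\,du+Ce^{-c\lambda}\le C(1+\lambda)^{-1/2}. \tag{2.8}$$

Write $Z_m=Z_{\mathcal X_m}(x)$. Then

$$\|e^{-uZ_m}\|_8\le(Ee^{-uZ_m})^{1/8}=(1-\Lambda/n)^{m/8}\le e^{-\Lambda/16}.$$

We also claim that

$$\|e^{-uZ_m}-Ee^{-uZ_m}\|_4\le C[\bar u(1+\Lambda)]^{1/2}e^{-\Lambda/16}.$$

For $u\ge1$ this follows from the preceding bound. For $u<1$, take an independent copy $Z_m'$. By the mean value theorem and Hölder's inequality, the left side is at most $2u\|Z_m-Z_m'\|_8\,e^{-\Lambda/16}$. Rosenthal's inequality gives $\|Z_m-Z_m'\|_8\le C(1+\lambda)^{1/2}$, and $u^2(1+\lambda)\le Cu(1+\Lambda)$. This proves the claim.

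Minkowski's inequality in (2.3) now yields (2.4). The first inequality in (2.5) follows from (2.7) and (2.8). The second holds because $\int_Q\rho\le C$ and $\sum_Q\sup_{x\in Q}V(x-y)\le C$.

For (2.6), let primes refer to a second pair $(x',u')$, and put $J=\int aa'\,d\mu$. Then

$$J\le C(\bar u\bar u'\Lambda\Lambda')^{1/2},\qquad (\bar u\bar u')^{1/2}J\le C\omega\omega'(\Lambda\Lambda')^{1/2}V(x-x'). \tag{2.9}$$

The first bound is Cauchy–Schwarz. For the second, consider the set of $y$ with $|y-x|\ge|x-x'|/2$. By (2.7), the $\mu$-integral of $\bar ua^2$ over this set is at most $C\omega^2V^2(x-x')\Lambda$, and that of $\bar u'a'^2$ is at most $C\omega'^2\Lambda'$. Apply Cauchy–Schwarz on this set. On its complement, exchange the roles of $x$ and $x'$.

The left side of (2.6) equals

$$\iint\Big\{J^2+[\bar u\bar u'(1+\Lambda)(1+\Lambda')]^{1/2}J\Big\}e^{-(\Lambda+\Lambda')/16}\,d\Pi\,d\Pi' .$$

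By (2.9) and (2.8), this is at most $C\iint\rho(x)\rho(x')V(x-x')\,dx\,dx'\le C\|\rho\|^2\le Ck$. ∎

The linear part of $F$ is governed by $\bar D_1(y)=ED_1(y;\mathcal X_{n-1})$. The next lemma separates the contribution of smoothing bias from that of sparse regions.

**LEMMA 2.** *There is a decomposition $\bar D_1=1+e_1+e_2$ with*

$$\int e_1^2\,d\mu\le\Gamma,\qquad |e_2|\le C,\qquad\int|e_2|\,d\mu\le C(\nu+\Gamma).$$

PROOF. We have $\varphi=0$ almost everywhere on $\{\lambda=0\}$; put $\varphi/\lambda=0$ there. Let

$$e_1(y)=\int w(x-y)\big[(\varphi/\lambda)^{1/2}(x)-1\big]\,dx.$$

Jensen's inequality gives $\int e_1^2d\mu\le\Gamma$. Since $\int_Q\varphi/\lambda\le1/w_0$, we have $|e_1|\le C$. Then $|e_2|\le C$ by (2.5).

With $w=w(x-y)$, we have $e_2(y)=\int\varphi^{1/2}(x)t(x,y)\,dx$, where

$$t(x,y)=2E\big[(Z_{n-1}+w)^{1/2}-Z_{n-1}^{1/2}\big]-w\lambda^{-1/2}.$$

The first term equals $\int_0^wE(Z_{n-1}+s)^{-1/2}ds$, which is at least $w(\lambda+w_1)^{-1/2}$ by Jensen's inequality. The negative part of $t(x,\cdot)$ therefore has $\mu$-integral at most $C\min(\lambda^{1/2},\lambda^{-1/2})$.

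Next, $s\le2[1-(1-s)^{1/2}]\le s+s^2$ on $[0,1]$. Hence

$$Z^{1/2}\le2\sum_i\big[Z^{1/2}-(Z-w(x-X_i))^{1/2}\big]\le Z^{1/2}+\min(Z^{1/2},w_1Z^{-1/2}). \tag{2.10}$$

Take expectations, using $EZ^{1/2}\le\lambda^{1/2}$ and $P(Z<\lambda/2)\le4w_1/\lambda$. This gives

$$\int t(x,\cdot)\,d\mu\le E\min(Z^{1/2},w_1Z^{-1/2})\le C\min(\lambda^{1/2},\lambda^{-1/2}).$$

A bound of the same form therefore holds for $\int|t(x,\cdot)|\,d\mu$. By Cauchy–Schwarz,

$$\int|e_2|\,d\mu\le C\|\rho\|\Big(\int\min(1,\lambda)\Big)^{1/2},$$

and (2.1) completes the proof. ∎

The following bound will be needed only when parameters are fitted.

**LEMMA 3.** *For $v\in L_2$ and $q\ge2$, the variable $Y=n^{1/2}\int v\hat g^{1/2}$ satisfies $\|Y-EY\|_q\le Cq\|v\|$.*

PROOF. It suffices to treat $v\ge0$. Let $Y^i$ result from replacing $X_i$ by an independent copy $X_i'$, and put

$$\Sigma_\pm=\sum_iE\big[(Y-Y^i)_\pm^2\mid X_1,\dots,X_n\big].$$

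Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) gives $\|(Y-EY)_\pm\|_q^2\le3q\|\Sigma_\pm\|_{q/2}$.

Let $Z_{-i}$ omit the $i$th observation. Since $Y$ increases when a point is added, Cauchy–Schwarz gives

$$(Y-Y^i)_+^2\le\int v^2\,\frac{w(x-X_i)}{Z},\qquad (Y-Y^i)_-^2\le\int v^2\,\frac{w(x-X_i')}{Z_{-i}+w(x-X_i')},$$

with $0/0=0$. Thus $\Sigma_+\le\|v\|^2$.

The average of the last fraction over $X_i'$ is $n^{-1}\int_0^\infty(\partial_u\Lambda)e^{-uZ_{-i}}du$. Its $q/2$-norm is at most $n^{-1}\int_0^\infty(\partial_u\Lambda)e^{-\Lambda/q}du\le q/n$. Hence $\|\Sigma_-\|_{q/2}\le q\|v\|^2$. ∎

**3. Normal approximation.** The errors in Section 2 are measured by $k$. We first show that $k$ cannot be much larger than the variance.

**LEMMA 4.** *If $ES/n\le2-2\varepsilon$, then $k\le C(1+\sigma^2)$.*

PROOF. Let $\bar D_2(y,y')=ED_2(y,y';\mathcal X_{n-2})$. The first two kernels in the Hoeffding decomposition of $F$ are the centered version of $\bar D_1$ and the doubly centered version of $-\bar D_2$. By (2.4) and (2.5), double centering changes $\bar D_2$ by at most $C/n$. Therefore

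$$\sigma^2\ge n\operatorname{Var}\bar D_1(X_1),\qquad \sigma^2\ge\frac18\iint\bar D_2^2\,d\mu\,d\mu-C. \tag{3.1}$$

The hypothesis says that $EF\ge2n\varepsilon$. The left inequality in (2.10) then gives $E\bar D_1(X_1)\ge\varepsilon$.

Call a cube *active* if $\int_Q\rho\ge\kappa$, and let $N$ be the number of active cubes. By (2.5), we can choose $\kappa$ and $R$, depending only on $w$ and $\varepsilon$, so that $\bar D_1(y)\le\varepsilon/2$ whenever $y$ is farther than $R$ from every active cube. By (3.1) and Chebyshev's inequality, these $y$ have $\mu$-measure at most $4\sigma^2/\varepsilon^2$. Hence

$$k\le4\sigma^2/\varepsilon^2+CN. \tag{3.2}$$

Let $Q$ be active, and put $m=\mu(Q)$ and $L=4\delta^d/\kappa^2$. Since $\kappa\le\int_Q\varphi^{1/2}\le(\delta^dm)^{1/2}$, we have $Lm\ge4$. The integral of $\rho$ over $Q\cap\{\lambda>Lm\}$ is at most $(\delta^d/L)^{1/2}=\kappa/2$. Consequently

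$$\int_{Q\cap\{\lambda\le Lm\}}\varphi^{1/2}\ge(\kappa/2)(w_0m)^{1/2}.$$

For $x$ in this last set, $u\le(Lm)^{-1}$ and $y\in Q$, we have $a(y)\ge cu$ and $Ee^{-uZ_{n-2}}\ge e^{-u\lambda}\ge e^{-1}$. By (2.3),

$$\bar D_2\ge cm^{1/2}(Lm)^{-3/2}\ge c/m\quad\text{on }Q\times Q.$$

Each active cube thus contributes at least a fixed positive amount to $\iint\bar D_2^2\,d\mu\,d\mu$. So $N\le C(1+\sigma^2)$ by (3.1), and the lemma follows from (3.2). ∎

A bounded linear term is included in the next lemma for use in Section 5.

**LEMMA 5.** *Suppose $\chi$ is measurable, $|\chi|\le1$, and $W=F(X_1,\dots,X_n)+\sum_i\chi(X_i)$ has variance $\sigma_\chi^2>0$. Then*

$$\sup_z|P(W-EW\le\sigma_\chi z)-\Phi(z)|\le C(\sigma_\chi^2+k)^{1/2}/\sigma_\chi^2, \tag{3.3}$$

$$\sigma_\chi^2\le C\big\{n\operatorname{Var}[(\bar D_1+\chi)(X_1)]+k\big\}. \tag{3.4}$$

PROOF. (i) *Reduction to two variances.* Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $Y_i=(X_i,X_i')$. Let $W^i$ be $W$ with $X_i$ replaced by $X_i'$. Put

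$$\Delta_i=W-W^i,\qquad \xi_i=E(\Delta_i\mid Y_1,\dots,Y_i),\qquad T=\tfrac12\sum_i\xi_i\Delta_i,\qquad T'=\sum_i|\xi_i|\Delta_i .$$

Exchanging $X_i$ and $X_i'$ reverses the signs of $\Delta_i$ and $\xi_i$. Averaging $\xi_i$ over $X_i'$ gives the $i$th martingale difference of $W$. Hence, for bounded $f$,

$$\operatorname{Cov}(W,f(W))=\tfrac12\sum_iE\,\xi_i[f(W)-f(W^i)]. \tag{3.5}$$

Since $W$ is bounded, it follows that $ET=\sigma_\chi^2$. By the sign reversal, $ET'=0$.

Let $U$ and $U^i$ be the standardized $W$ and $W^i$. Let $f$ be the bounded solution of

$$f'(t)-tf(t)=1\{t\le z\}-\Phi(z).$$

Then $|f'|\le1$, and $tf(t)$ is nondecreasing and bounded by 1 in absolute value (Chen, Goldstein and Shao (2011), Lemma 2.3). The function $G(t)=tf(t)+1\{t>z\}$ is nondecreasing, satisfies $|G|\le2$, and has increments that dominate those of $f'$ in absolute value. Thus

$$|f(U)-f(U^i)-f'(U)(U-U^i)|\le(U-U^i)[G(U)-G(U^i)].$$

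Insert this in (3.5) and exchange $X_i$ with $X_i'$ once more. The result is

$$\big|EUf(U)-\sigma_\chi^{-2}E[f'(U)T]\big|\le\sigma_\chi^{-2}E[G(U)T'].$$

Consequently

$$|P(U\le z)-\Phi(z)|\le\sigma_\chi^{-2}\big[(\operatorname{Var}T)^{1/2}+2(\operatorname{Var}T')^{1/2}\big]. \tag{3.6}$$

(ii) *Conditional moments.* Define

$$\alpha(y)=\big|(\bar D_1+\chi)(y)-E(\bar D_1+\chi)(X_1)\big|+r(y),\qquad\alpha_i=\alpha(X_i)+\alpha(X_i').$$

For $i\ne j$, let $\beta_{ij}$ be $1/n$ plus the sum of the four values of $\beta$ with one argument from $Y_i$ and one from $Y_j$. Write $A=n\operatorname{Var}[(\bar D_1+\chi)(X_1)]+k$. By Lemma 1,

$$\alpha_i+\beta_{ij}\le C,\qquad nE(\beta_{ij}\mid Y_i)\le C,\qquad nE\alpha_i^2+n^2E\beta_{ij}^2\le CA. \tag{3.7}$$

The variable $\Delta_i$ is the difference between the values of $D_1(\cdot\,;\mathcal X)+\chi$ at $X_i$ and at $X_i'$, where $\mathcal X$ consists of the other $n-1$ observations. Let $\Delta_i^{[j]}$ be the same difference with $X_j$ deleted from $\mathcal X$, and let $\xi_i^{[j]}=E(\Delta_i^{[j]}\mid Y_1,\dots,Y_i)$. Neither depends on $Y_j$.

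For distinct $i,j,l$, let $\|\cdot\|_*$ be the conditional $L_4$-norm given $Y_i,Y_j,Y_l$. Then

$$\|\Delta_i-\Delta_i^{[j]}\|_*\le C\beta_{ij},\qquad \|\Delta_i\|_*+\|\Delta_i^{[j]}\|_*\le C(\alpha_i+\beta_{ij}+\beta_{il}). \tag{3.8}$$

For the first bound, $\Delta_i-\Delta_i^{[j]}$ is a difference of two values of $D_2$. Each increases when $X_l$ is deleted, and (2.4) applies with $m=n-3$.

For the second bound, delete $X_j$ and $X_l$ at a cost of $C(\beta_{ij}+\beta_{il})$. Then apply the second part of (2.4), noting that $|ED_1(y;\mathcal X_{n-3})-\bar D_1(y)|\le C/n$ by (2.4) and (2.5).

The bounds (3.8) also hold with $\xi$ in place of $\Delta$. By the inequalities of Jensen and Minkowski, we need only average their right sides over those of $Y_j,Y_l$ whose index exceeds $i$. The average of $\beta_{ij}$ over $Y_j$ is at most $C/n\le C\beta_{ij}$, and likewise for $\beta_{il}$.

(iii) *The variances.* Delete the $j$th summand from $T$ or $T'$, and replace each remaining $\xi_i,\Delta_i$ by $\xi_i^{[j]},\Delta_i^{[j]}$. The resulting variable does not depend on $Y_j$. It differs from the original by at most $|\xi_j\Delta_j|+\sum_{i\ne j}H_{ij}$, where

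$$H_{ij}=|\xi_i-\xi_i^{[j]}|\,|\Delta_i|+|\xi_i^{[j]}|\,|\Delta_i-\Delta_i^{[j]}|.$$

By the Efron–Stein inequality, each variance in (3.6) is at most

$$2nE\Delta_1^4+2\sum_jE\Big(\sum_{i\ne j}H_{ij}\Big)^2.$$

By (3.7) and (3.8), $nE(\Delta_1^2+\Delta_1^4)\le CA$. This bounds the first term. It also proves (3.4), because $\sigma_\chi^2\le nE\Delta_1^2/2$.

In the second term, expand the square, and use (3.8), Hölder's inequality and the boundedness of $\alpha_i,\beta_{ij}$. The term is at most

$$Cn^2E\beta_{12}^2+Cn^3E\big[\beta_{13}\beta_{23}(\alpha_1\alpha_2+\beta_{12}+\beta_{13}+\beta_{23})\big].$$

Use $2\alpha_1\alpha_2\le\alpha_1^2+\alpha_2^2$ and $2\beta_{12}\beta_{13}\beta_{23}\le\beta_{12}(\beta_{13}^2+\beta_{23}^2)$. Every unsquared factor $\beta$ can then be integrated out by (3.7), leaving at most $CA$.

Finally, $A\le\sigma_\chi^2+k$ by the Hoeffding decomposition of $W$. Substitution in (3.6) proves (3.3). ∎

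We now return to general $h$.

**THEOREM 1.** *Suppose $w$ satisfies* (1.1) *and $0<\varepsilon<1$. There is a constant $C=C(w,\varepsilon)$ with the following property. For every $n\ge1$, every $h>0$ and every density $g$ on $R^d$ such that $E\|\hat g^{1/2}-g^{1/2}\|^2\le2-2\varepsilon$,*

$$\nu/C-1\le\sigma^2\le C(\nu+\Gamma), \tag{3.9}$$

$$\sup_z|P(S-ES\le\sigma z)-\Phi(z)|\le C/\sigma. \tag{3.10}$$

PROOF. The case $n<6$ is trivial, since $S\le2n$, $\nu\le n$ and $1\le k\le C(\nu+\Gamma)$. Let $n\ge6$. The lower bound in (3.9) follows from Lemma 4 and (2.1). The upper bound follows from (3.4) with $\chi=0$, Lemma 2 and (2.1). For $\sigma\ge1$, (3.10) follows from (3.3) and Lemma 4. For $\sigma<1$ it is trivial. ∎

**COROLLARY.** *Suppose $w$ satisfies* (1.1), *$g$ is any fixed density, $h\to0$ and $nh^d\to\infty$. Then the left side of* (3.10) *is $O(h^{d/2})$, and $S/ES\to_p1$.*

PROOF. Dominated convergence gives $\nu=o(n)$. Convergence of $g_h$ to $g$ in $L_1$ gives $\Gamma=o(n)$. By (2.2) the risk tends to zero, so Theorem 1 applies. Since $h^d\nu$ is bounded away from zero, $1/\sigma=O(h^{d/2})$. Because $S\ge0$, asymptotic normality forces $ES/\sigma\to\infty$. Chebyshev's inequality gives the last assertion. ∎

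The last assertion is the Hellinger counterpart of the relative stability of the $L_1$ error, proved by Devroye (1988).

**4. Centering by the range.** Let $d=1$, and let $R_n$ be the sample range. With his auxiliary scale estimator set equal to 1, Beran's statistic is

$$B_n=\frac{hS-\|w\|^2R_n/4}{\big(h\|w*w\|^2R_n/8\big)^{1/2}} .$$

His Theorem 8 asserts a standard normal limit when $nh^3\to\infty$ and $nh^{7/2}\to0$.

**THEOREM 2.** *Suppose $d=1$, $w$ satisfies* (1.1), *$g$ is fixed and $h\to0$.*

(i) *If $g$ vanishes off a compact interval and is bounded away from zero on it, and $nh^2\to\infty$, then $B_n\to_p+\infty$.*

(ii) *If $h=O(n^{-\gamma})$ for some $\gamma>0$ and $B_n$ is bounded in probability, then $g$ has bounded support. Moreover, for some $c>0$ and all small $t$, the mass within $t$ of each end of the support is at least $ct^{2/\gamma}$.*

(iii) *If $g$ is standard normal, $w$ is symmetric with compact support, and $h=n^{-\gamma}$ with $1/5\le\gamma<1$, then*

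$$\frac{hS}{\|w\|^2R_n/4}\to_p(1-\gamma)^{1/2},\qquad B_n\to_p-\infty .$$

PROOF. Constants may now depend on $g$ and on the bandwidth sequence.

(i) An observation within $\delta h/2$ of the right endpoint places kernel mass at least $w_0\delta/2$ outside the interval. With probability tending to one there are at least $cnh$ such observations. Then $hS\ge cnh^2\to\infty$, while $R_n$ is bounded.

(ii) The idea is that moving two observations can change the range substantially, whereas it changes $S$ by $O_p(1)$.

Choose an interval $I_n$ with probability $1/n$ on each side of it, and let $l_n$ be its length. Starting from a sample $X_1,\dots,X_n$, form a second sample by replacing the last two observations. Draw the replacements independently from $g$, conditioned to lie respectively to the left and to the right of $I_{2n}$. Mark the statistics of the second sample with asterisks.

Let $\mathcal E$ be the event that the first sample lies in $I_n$. For large $n$, $P(\mathcal E)\ge1/10$. On $\mathcal E$ we have $R_n\le l_n\le l_{2n}\le R_n^*$.

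For any event $\mathcal H$ invariant under permutations of the sample,

$$P(\mathcal E,\ \text{the second sample is in }\mathcal H)\le\frac{(2n)^2}{n(n-1)}P(\mathcal H)\le8P(\mathcal H).$$

The factor $(2n)^2$ comes from the conditioning. The divisor counts the disjoint choices of positions for the two observations outside $I_n$.

By the monotonicity in (2.3), $|S-S^*|$ is at most a sum of four values of $D_1(\cdot\,;X_1,\dots,X_{n-2})$. Hence $E|S-S^*|\le C$ by (2.5).

Choose $K$ so that $P(|B_n|>K)$ and $P(|S-S^*|>K)$ are at most $1/200$ for large $n$. With positive probability, $\mathcal E$ occurs and $|B_n|$, $|B_n^*|$, $|S-S^*|$ are all at most $K$. On that event,

$$R_n^*-R_n\le Ch+Ch^{1/2}\big(R_n^{*1/2}+R_n^{1/2}\big),$$

which implies $R_n^{*1/2}-R_n^{1/2}\le Ch^{1/2}$. Therefore

$$l_{2n}^{1/2}-l_n^{1/2}\le Cn^{-\gamma/2}.$$

Sum this over $n,2n,4n,\dots$. It follows that $l_\infty=\lim l_n$ is finite and that $l_\infty-l_n\le Cn^{-\gamma/2}$. Each end of the support thus has mass at least $1/n$ within distance $Cn^{-\gamma/2}$.

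(iii) By symmetry of $w$,

$$g_h(x)/g(x)=\int w(t)\cosh(hxt)\,e^{-h^2t^2/2}\,dt .$$

Hence $|g_h/g-1|\le Ch^2(1+x^2)e^{C|x|}$, and $\Gamma=O(nh^4)=O(1/h)$.

In the original units, put $Z=nh\hat g(x)$, $\lambda=EZ$ and $x_n=(2\log nh)^{1/2}$. Uniformly for $|x|\le x_n-1$, we have $\lambda\to\infty$ and $\operatorname{Var}Z/\lambda\to\|w\|^2$. On this interval $(Z-\lambda)/\lambda^{1/2}$ is asymptotically normal with bounded fourth moment, and it dominates $Z^{1/2}-\lambda^{1/2}$ in absolute value. Thus $E(Z^{1/2}-\lambda^{1/2})^2\to\|w\|^2/4$ uniformly there.

By (2.2), the integral of this expectation over the remaining $x$ is $O(1)$. Since $h\Gamma=O(1)$, Minkowski's inequality gives $hES\sim\|w\|^2x_n/2$. Now apply the Corollary and the fact that $R_n/(2\log n)^{1/2}\to_p2$. ∎

Part (i) contradicts Beran's Theorem 8 if its smoothness assumption is imposed only on the supporting interval. The proof of that theorem neglects the mass of $\hat g$ outside the interval, as though $g$ vanished smoothly at the ends, and it also uses a positive lower bound for $g$.

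One might instead require smoothness on the whole line and positivity only in the interior. Part (ii) shows that this does not suffice: take $g$ proportional to $\exp[-1/(1-x^2)]$ on $(-1,1)$.

Fitting parameters by minimum distance can only reduce $S$. Under the conditions of (iii), the range-centered test of normality therefore has level tending to zero.

**5. Goodness-of-fit.** Let $\{f_t:t\in\Theta\}$, $\Theta\subset R^p$, be a family of densities on $R^d$. Write $s_t=f_t^{1/2}$ and $S(t)=n\|\hat g^{1/2}-s_t\|^2$. Define the minimized distance, its centering and its scale by

$$M_n=\inf_tS(t),\qquad m_n(\theta)=\inf_tE_\theta S(t),\qquad\sigma_n^2(\theta)=\operatorname{Var}_\theta S(\theta).$$

The last two quantities are determined by the model and can be evaluated by simulation.

Kernel bias can prevent the minimum Hellinger distance estimator from being root-$n$ consistent (cf. Tamura and Boos (1986)). The next theorem does not require it to be. A root-$n$ consistent estimator, which may be chosen to be robust, enters only through the centering and the scale.

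**THEOREM 3.** *Suppose*

(i) *$w$ satisfies* (1.1);

(ii) *$\theta\in\operatorname{int}(\Theta)$, and $t\mapsto s_t\in L_2$ is Lipschitz near $\theta$ and Fréchet differentiable at $\theta$, the components of the derivative $\dot s_\theta$ being linearly independent*;

(iii) *$\inf_{|t-\theta|\ge\eta}\|s_t-s_\theta\|>0$ for every $\eta>0$*;

(iv) *$h\to0$, $nh^d\to\infty$, and $\Gamma=o(\nu)$ for $g=f_\theta$*;

(v) *$n^{1/2}(\tilde\theta_n-\theta)=O_p(1)$ under $f_\theta$.*

*Then $[M_n-m_n(\tilde\theta_n)]/\sigma_n(\tilde\theta_n)$ converges in distribution to $N(0,1)$ under $f_\theta$.*

PROOF. Let $\nu$ refer to $f_\theta$, so that $\nu\to\infty$ and $\nu=o(n)$. Let $\theta_n=\theta+O(n^{-1/2})$ be any nonrandom sequence. Passing from $\theta$ to $\theta_n$ changes $\nu^{1/2}$ and $\Gamma^{1/2}$ by $O(1)$. This follows from the triangle inequality, since smoothing contracts the Hellinger distance. By (2.2) and Theorem 1, $\sigma_n^2(\theta_n)$ has exact order $\nu$, and the standardized $S(\theta_n)$ is asymptotically $N(0,1)$ under $\theta_n$.

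(a) *Effect of minimization.* In this step, probabilities and expectations are under $g=f_{\theta_n}$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2$, and put

$$\zeta=n^{1/2}(\hat g^{1/2}-s_\theta),\qquad v_t=n^{1/2}(s_t-s_\theta),\qquad b_n=n^{1/2}(g_h^{1/2}-E\hat g^{1/2}).$$

Then $S(t)=\|\zeta-v_t\|^2$, and $b_n\ge0$ by Jensen's inequality. By (2.2) and (iv),

$$E\|\zeta\|^2+\|b_n\|^2=O(\nu),\qquad\|E\zeta+b_n\|=o(\nu^{1/2}).$$

Furthermore,

$$\langle b_n,g_h^{1/2}\rangle=\tfrac12n^{1/2}E\|\hat g^{1/2}-g_h^{1/2}\|^2=O(\nu n^{-1/2})=o(\nu^{1/2}).$$

Since $g_h^{1/2}\to s_\theta$ in $L_2$, also $\langle b_n,s_\theta\rangle=o(\nu^{1/2})$. Positivity of $b_n$ extends this to $\langle b_n,\ell s_\theta\rangle$ for every bounded $\ell$.

Because $\theta$ is interior, $\dot s_\theta$ vanishes almost everywhere on $\{s_\theta=0\}$. Its components are therefore $L_2$-limits of such functions $\ell s_\theta$. Using also Lemma 3, we obtain

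$$\langle E\zeta,\dot s_\theta\rangle=o(\nu^{1/2}),\qquad\langle\zeta,\dot s_\theta\rangle=o_p(\nu^{1/2}). \tag{5.1}$$

If $S(t)\le S(\theta)$, then $\|v_t\|^2\le2\langle\zeta,v_t\rangle$, and so $\|v_t\|\le2\|\zeta\|=o_p(n^{1/2})$. By (iii), all such $t$ tend to $\theta$, uniformly in probability. By (ii) and (5.1), they then satisfy, uniformly,

$$n^{1/2}|t-\theta|\le C|\langle\zeta,\dot s_\theta\rangle|+o_p(1)\|\zeta\|=o_p(\nu^{1/2}).$$

The same argument, with $E\zeta$ in place of $\zeta$, applies to those $t$ with $ES(t)\le ES(\theta)$.

Hence there is a sequence $\eta_n\to0$ such that, with probability tending to one, both infima may be restricted to the ball $n^{1/2}|t-\theta|\le\eta_n\nu^{1/2}$. We may take the ball to contain $\theta_n$. On it,

$$[S(t)-ES(t)]-[S(\theta_n)-ES(\theta_n)]=-2\langle\zeta-E\zeta,\,v_t-v_{\theta_n}\rangle. \tag{5.2}$$

Fix $q>\max(p,2)$. By Lemma 3 and (ii), the increments of (5.2) have $q$-norm at most $Cn^{1/2}|t-t'|$. For a continuous process with such increments, the oscillation on a ball of radius $R$ in $R^p$ has $q$-norm at most $C'n^{1/2}R$ (van der Vaart and Wellner (1996), Corollary 2.2.5). So (5.2) is uniformly $o_p(\nu^{1/2})$, and

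$$M_n-m_n(\theta_n)=S(\theta_n)-ES(\theta_n)+o_p(\nu^{1/2}). \tag{5.3}$$

Thus $[M_n-m_n(\theta_n)]/\sigma_n(\theta_n)$ is asymptotically $N(0,1)$ under $\theta_n$.

(b) *Independence from the scores.* Now let $g=f_\theta$ and $U_n=(S-ES)/\sigma$. For bounded $\ell$ with $E\ell(X_1)=0$, put $L_n=n^{-1/2}\sum_i\ell(X_i)$. By Lemma 2,

$$|\operatorname{Cov}(S,L_n)|\le\sup|\ell|\,\big[\Gamma^{1/2}+Cn^{-1/2}(\nu+\Gamma)\big]=o(\sigma).$$

Apply Lemma 5 with $\chi=-\sigma n^{-1/2}\ell$, which is eventually bounded by 1. Since $k=O(\sigma^2)$, the sum $U_n+L_n$ is asymptotically $N(0,1+E\ell^2)$. Approximation extends this to every square integrable $\ell$ with mean zero.

By the Cramér–Wold device, $U_n$ and the normalized score sum are asymptotically normal and independent. Assumption (ii) gives local asymptotic normality. Apply Le Cam's third lemma along subsequences on which $n^{1/2}(\theta_n-\theta)$ converges. It shows that $U_n$ remains asymptotically $N(0,1)$ under $\theta_n$. By contiguity and (5.3) for the constant sequence $\theta$, the same is true of $[M_n-m_n(\theta)]/\sigma_n(\theta)$.

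(c) *Estimated centering and scale.* Under $\theta_n$, we now have two standardizations of $M_n$ with the same normal limit. The convergence of types theorem gives

$$\sigma_n(\theta_n)/\sigma_n(\theta)\to1,\qquad[m_n(\theta_n)-m_n(\theta)]/\sigma_n(\theta)\to0 .$$

The sequence $\theta_n$ was arbitrary, so these limits are uniform over balls about $\theta$ of radius $O(n^{-1/2})$. By (v) they hold in probability at $\tilde\theta_n$. The theorem follows from (a) with $\theta_n=\theta$. ∎

**6. Examples.** Let $d=1$, $h\to0$ and $nh\to\infty$. By (3.9), $\sigma^2$ has exact order $\nu$ whenever $\Gamma=O(\nu)$. The length that governs the variance is then $h\nu$. The table compares it with the range.

| Density | $h\nu$ | $R_n$, in probability |
|---|---|---|
| bounded support | tends to the measure of $\{g>0\}$ | tends to the diameter of the support |
| standard normal | $\sim2(2\log nh)^{1/2}$ | $\sim2(2\log n)^{1/2}$ |
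| $g(x)\asymp(1+\lvert x\rvert)^{-a}$, $a>1$ | of order $(nh)^{1/a}$ | of order $n^{1/(a-1)}$ |

For the normal location-scale family and a symmetric kernel of compact support satisfying (1.1), $\Gamma=O(nh^4)$. Theorem 3 therefore applies whenever $nh\to\infty$ and $nh^5=O(1)$. This includes all the bandwidth rates in Beran's Theorem 8. The median and the rescaled median absolute deviation can serve as $\tilde\theta_n$.

For an arbitrary $f_\theta$ on $R^d$, assumption (iv) holds if $nh^d\to\infty$ slowly enough. Indeed $\Gamma/\nu=O(nh^d\|g_h^{1/2}-g^{1/2}\|^2)$, and the norm tends to zero with $h$.

The order $1/\sigma$ in Theorem 1 cannot be improved in general. Take $h=1$ and the uniform kernel on $[-1,1]^d$. Let $g$ place mass $1/2$ uniformly on each of two distant cubes, of sides 1 and $1/2$. Then

$$S=2n-n^{1/2}\big[a_1N^{1/2}+a_2(n-N)^{1/2}\big],$$

where $N$ is binomial $(n,1/2)$ and $a_1,a_2$ are unequal positive constants. The risk stays away from 2, and $\sigma$ has order $n^{1/2}$. The distribution of $S$ has an atom of mass at least $cn^{-1/2}$, so the left side of (3.10) is at least $c/\sigma$.

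Data-dependent bandwidths are not treated here. I have also not determined whether the restriction on the risk can be removed from (3.10).
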